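\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\un}{\mathsf u}
\newcommand{\ev}{\mathsf e}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Price of Shuffling for Private Vector Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
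\maketitle

\begin{abstract}
We study how accurately the mean of $n$ vectors in the $d$-dimensional unit ball can be estimated under $(\eps,\delta)$-differential privacy, with and without a trusted curator.
Shuffle protocols are usually judged against the central Gaussian mechanism.
This leaves two questions: can they beat it, and does matching it mean matching the central model?
We answer both in high dimension, with sharp constants and without assuming unbiasedness.
Let $L=\log(\eps/\delta)\to\infty$ and $d\gg L$.
For one-round protocols that stay private when a vanishing fraction of the users drops out, the minimax mean squared error is $(2+o(1))\,dL/(n\eps)^2$, that of the Gaussian mechanism, however many messages are allowed.
This holds in essentially the whole nontrivial parameter range, and the lower bound extends to secure aggregation and pan-privacy.
In the central model, for $d\ll n\eps$ and $\log d\ll L$, the constant $2$ is replaced by $1+\sqrt{\alpha(2-\alpha)}$, where $\alpha=\min\{1,\log(n\eps)/L\}$, and a polynomial-time mechanism attains it.
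For negligible $\delta$, replacing the curator by a shuffler therefore costs exactly a factor of two.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{dmns} can be enforced by a curator who holds the raw data, or by the users themselves.
In the shuffle model~\cite{efmrtt,csuzz}, users randomize their records and the analyzer receives the resulting messages with the senders' identities removed.
Much of the model's appeal comes from summation, where it is commonly said to be as accurate as the central model.

We examine this claim for the mean of $n$ vectors in the unit ball $\mathbb B_2^d$.
The evidence for it is that shuffle protocols can imitate the Gaussian mechanism.
Takagi and Liew~\cite{tl} made the comparison exact: in a high privacy regime, unbiased single-message protocols approach the error of that mechanism and cannot go below it.
They asked whether biased protocols can go below it, and noted the lack of efficient multi-message protocols that do so when $d>1$.
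There is also a question about the benchmark itself, since the Gaussian mechanism was known to be optimal among all central mechanisms only up to a constant factor.

Our first result is that in high dimension neither bias nor additional messages help.
Every one-round protocol that remains private after a vanishing fraction of the users drops out has, to leading order, at least the error of the Gaussian mechanism.
For single-message protocols with $\eps\to0$, no assumption on dropouts is needed.

Our second result is the exact leading constant of the central model.
When $\delta$ is negligible in $n$, the optimal mean squared error (MSE) is one half of that of the Gaussian mechanism.
Under replace-one adjacency it is one eighth.
Thus the two models differ already for mean estimation, and we find the exact ratio of their errors.

Both results concern the same rare event.
The Gaussian mechanism violates $\eps$-DP when its noise is strongly aligned with somebody's record.
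A curator sees the noise and the records together, and can make such outcomes rarer while leaving typical outcomes almost unchanged.
In a shuffle protocol, a user's contribution is merged into a view that is already private.
The noise in that view is hidden, so the contribution cannot be adapted to it.

\subsection{Related Work and Contributions}

\paragraph{Lower bounds.}
Fingerprinting and tracing arguments~\cite{buv,dssuv,cwz} give the order of the central error.
Steinke and Ullman~\cite{su} obtained the dependence on $\delta$ by combining them with group privacy, a device we also use.
Sharp constants are known for \emph{additive} noise.
Dong, Su and Zhang~\cite{dsz} treat a class of log-concave noises.
Wei, Bienstock and Polychroniadou~\cite{wbp} show that no additive noise beats the Gaussian as $d\to\infty$, for fixed $\eps$ and small fixed $\delta$.
Nikolov and Tang~\cite{nt} prove near-optimality of Gaussian noise among unbiased mechanisms.
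In the shuffle model, sharp constants are known for single-message protocols, in unbiased mean estimation~\cite{tl} and in binary counting~\cite{shvets}.
The works closest to ours are~\cite{tl} and~\cite{wbp}.

\paragraph{Upper bounds.}
Shuffle protocols attain the central order of error for vector means~\cite{cjmp,csok,afnntz}, and distributed noise can approximate the Gaussian mechanism~\cite{kls}.
For $d=1$, they come arbitrarily close to the central Laplace error~\cite{bbgn,gkmps}.
Our central mechanism is an exponential mechanism~\cite{mt}.
Its score allows records to be deleted at a price, as in Lipschitz extensions~\cite{rs}, and has a movable threshold like that in the variational formula for conditional value-at-risk~\cite{ru}.

\paragraph{Multi-message shuffling.}
Asi et al.~\cite{afnntz} bound the number of messages needed to reach the optimal order of error.
Lower bounds for unrestricted numbers of messages come from the link between robustness to dropouts and pan-privacy~\cite{dnpry}, developed in~\cite{bcjm,cu}.
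They apply to tasks such as counting distinct elements, selection and parity learning.
As~\cite{afnntz} points out, mean estimation is not hard for pan-private algorithms at the level of rates.
We show that the same link separates the models at the level of constants.

\paragraph{Contributions.}
\begin{itemize}
\item We prove that the Gaussian error is asymptotically minimax for robust shuffle protocols, with arbitrary analyzers and any number of messages. We also answer the question of~\cite{tl} on bias, for dimensions above $\log n$.
\item We determine the minimax constant of the central model as a function of $\log(n\eps)/\log(\eps/\delta)$, through a new polynomial-time mechanism and a matching lower bound.
\item We obtain the exact ratio of the two minimax errors. To our knowledge, this is the first separation of robust multi-message shuffling from the central model for mean estimation over the ball.
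\end{itemize}

\section{Preliminaries}

\subsection{Notations}
Norms are Euclidean, logarithms are natural, $[t]_+=\max\{t,0\}$, and $\cN_d=\cN(0,I_d)$.
The input space is $\mathcal X=\mathbb B_2^d$, extended by a null symbol to $\mathcal X_\perp=\mathcal X\cup\{\perp\}$.
A dataset $X=x_{1:n}$ has sum $S(X)=\sum_ix_i$, where $\perp$ counts as $0$.
We write $\mmse(\xi\mid\cG)=\E\|\xi-\E[\xi\mid\cG]\|^2$.
Limits are taken as $n\to\infty$, and $d,\eps,\delta$ may depend on $n$.
Throughout, $0<\eps\le10$ and
\[
L:=\log\frac{\eps}{\delta},\qquad \un:=\frac{dL}{(n\eps)^2}.
\]

\subsection{Differential Privacy (DP)}
As in~\cite{tl}, we use zero-out adjacency: two datasets are neighbors if one is obtained from the other by changing one record to $\perp$.
A mechanism is $(\eps,\delta)$-DP if its output laws $P,Q$ on any two neighbors satisfy $P(B)\le e^\eps Q(B)+\delta$ for all events $B$.
If $k$ records are changed to $\perp$, iterating the definition gives group privacy:
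\begin{equation}\label{eq:group}
P(B)\le e^{k\eps}\bigl(Q(B)+e^{-L}\bigr).
\end{equation}
Since $1-e^{-t}\le t$, we also have
\begin{equation}\label{eq:hs}
\sup_B\{P(B)-e^\eps Q(B)\}\le\E_P\Bigl[\log\frac{dP}{dQ}-\eps\Bigr]_+.
\end{equation}

\subsection{Multi-message Shuffling}
\begin{definition}[Robust shuffle protocol~\cite{bcjm,cu}]
A protocol consists of a randomizer $\mathcal R$, which maps an input in $\mathcal X_\perp$ to a finite multiset of messages, and an analyzer.
The \emph{view} of $m$ users is the multiset union of their messages, together with any public coins.
The analyzer maps the view of all $n$ users to $\R^d$.
The protocol is \emph{$r$-robustly} $(\eps,\delta)$-DP if the view of $m$ users is $(\eps,\delta)$-DP for every $m$ with $n-r\le m\le n$.
\end{definition}
Robustness protects the remaining users when $r$ users drop out or collude with the analyzer.
It is usually required with $r$ a constant fraction of $n$.
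Our lower bound needs only $r=o(n)$, and so applies to all larger $r$ as well.

\subsection{Gaussian Inequalities}
We use the following published facts. Here $G\sim\cN_d$.
\begin{enumerate}
\item[(G1)] If $F$ is $\Lambda$-Lipschitz, then $\operatorname{Var}F(G)\le\Lambda^2$ (the Poincar\'e inequality). By Talagrand's transport inequality~\cite{tal}, $\E_\nu F-\E F(G)\le\Lambda\sqrt{2\KL(\nu\|\cN_d)}$ for every law $\nu$.
\item[(G2)] For continuous $F\ge0$, let $QF(v)=\inf_u\{F(u)+\frac12\|u-v\|^2\}$. Then $\E e^{QF(G)}\le e^{\E F(G)}$~\cite{bg}.
\item[(G3)] If $\xi$ is square integrable and $G$ is independent of $(\xi,\cG)$, the mutual information satisfies $I(\xi;\xi+G\mid\cG)=\frac12\int_0^1\mmse(\xi\mid\cG,\sqrt t\,\xi+G)\,dt$. The integrand is nonincreasing in $t$~\cite{gsv}.
\item[(G4)] An $N\times d$ standard Gaussian matrix has squared operator norm at most $5(N+d)$ with probability at least $1-e^{-d/2}$~\cite{ds}.
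\end{enumerate}
We also use the elementary bound $\E[\ip Gx-t]_+\le0.4\,e^{-t^2/2}$ for $\|x\|\le1$ and $t\ge0$.

\section{Minimax Constants for Mean Estimation}

We state the main theorem first, and then the bounds for each model from which it follows.

\subsection{Main Result}

\begin{definition}[Gaussian regime]\label{def:regime}
The parameters are in the \emph{Gaussian regime} if $L\to\infty$ and
\[
\text{(i) } L=o(d),\qquad
\text{(ii) } dL=o\bigl((n\eps)^2\bigr),\qquad
\text{(iii) } \limsup\frac{\log(d/(n\eps))}{L}<1.
\]
A level $r=o(n)$ is \emph{admissible} if (ii) and (iii) hold with $r$ in place of $n$.
\end{definition}

Any $r$ for which $r/n\to0$ slowly enough is admissible.
In this regime the optimally calibrated Gaussian mechanism~\cite{bw} has MSE $(2+o(1))\un$.
Each condition excludes a range where a simple alternative is much better.
If $d=o(L)$, Laplace noise has MSE $2d^2/(n\eps)^2=o(\un)$.
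If $\un\to\infty$, one should output $0$.
If $d/(n\eps)\ge e^L$, each user can send $x_i/\delta$ with probability $\delta$, which gives MSE at most $\un/L$.
Given (ii), condition (iii) is automatic when $d\le n\eps$ or $\delta\le n^{-1-\Omega(1)}$.

\paragraph{Problem formulation.}
The error of a mechanism or protocol $\mathcal M$ is
\[
\Err(\mathcal M):=\sup_{X\in\mathcal X^n}\E\|\mathcal M(X)-S(X)/n\|^2.
\]
Let $\Err^\star_{\rm cen}$ be its infimum over all $(\eps,\delta)$-DP mechanisms, and $\Err^\star_{\rm sh}(r)$ its infimum over all $r$-robustly $(\eps,\delta)$-DP shuffle protocols.
Bias, communication and running time are unrestricted. Put
\[
c(\alpha):=1+\sqrt{\alpha(2-\alpha)},\qquad\alpha\in[0,1].
\]

\begin{theorem}[The price of shuffling]\label{thm:main}
In the Gaussian regime, the following hold.
\begin{enumerate}
\item[(a)] For every admissible $r$, $\ \Err^\star_{\rm sh}(r)=(2+o(1))\,\un$.
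\item[(b)] If $\min\{1,\log(n\eps)/L\}\to\alpha$, then $\Err^\star_{\rm cen}\le(c(\alpha)+o(1))\,\un$, and this error is attained in polynomial time. If also $d=o(n\eps)$ and $\log d=o(L)$, then
\[
\Err^\star_{\rm cen}=(c(\alpha)+o(1))\,\un.
\]
\end{enumerate}
\end{theorem}

The proof is assembled in Appendix~\ref{app:main}. The case $\alpha=0$ gives the following.

\begin{corollary}
Fix $\eps$, and let $\delta=n^{-\omega(1)}$, $d=\omega(\log(1/\delta))$ and $d=o(n)$. For every admissible $r$,
\[
\Err^\star_{\rm cen}\sim\frac{d\log(1/\delta)}{(n\eps)^2},\qquad
\Err^\star_{\rm sh}(r)\sim\frac{2d\log(1/\delta)}{(n\eps)^2}.
\]
\end{corollary}

\subsection{The Shuffle Model}

\paragraph{Lower bound.}
We use only the fact that the view can be built one user at a time.
An \emph{incremental algorithm} has states $V^{(0)},\dots,V^{(n)}$.
The state $V^{(0)}$ is independent of the data, $V^{(i)}$ is computed from $V^{(i-1)}$, $x_i$ and fresh randomness, and the output is computed from $V^{(n)}$.

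\begin{theorem}\label{thm:robust}
In the Gaussian regime, let $r$ be admissible.
If each single state $V^{(i)}$ with $i\ge n-r$ of an incremental algorithm $\mathcal M$ is $(\eps,\delta)$-DP, then $\Err(\mathcal M)\ge(2-o(1))\un$.
\end{theorem}

For a shuffle protocol, $V^{(i)}$ is the view of the first $i$ users.
The theorem equally covers one-round robust protocols that use ideal secure aggregation, where $V^{(i)}$ is a partial sum, and pan-private algorithms.

The proof is in Appendix~\ref{app:robust}.
It finds a time at which new users barely change the error of the best estimate.
Given the state, the existing error is independent of what these users do.
We show that its projection on a fresh random direction has a full Gaussian tail, even conditionally on the state.
An accurate algorithm must shift this tail along with the rest of the distribution, and so leaks as much as the Gaussian mechanism.

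\begin{proposition}\label{prop:single}
In the Gaussian regime with $\eps\to0$, every single-message protocol whose view of $n$ users is $(\eps,\delta)$-DP has error at least $(2-o(1))\un$.
\end{proposition}

See Appendix~\ref{app:single} for the proof.
In the $\sigma$-high privacy regime of~\cite{tl}, we have $n\eps^2\to\infty$, $n\eps^2=O(\log n)$ and $L\sim\sigma^2n\eps^2/2$, so $2\un\sim d\sigma^2/n$.
Hence, for $d=\omega(\log n)$ with $d=O(\sqrt n)$, their lower bound $(1-o(1))d\sigma^2/n$ holds without unbiasedness or regularity, and for randomizers that vary with $n$.

\paragraph{Upper bound.}
The matching protocol is standard: it adds binomial noise, as in~\cite{cjmp}.
Appendix~\ref{app:binom} verifies the constant.

\begin{proposition}\label{prop:binom}
If $L\to\infty$ and $r<n$, then $\Err^\star_{\rm sh}(r)\le(2+o(1))\frac{n}{n-r}\,\un$.
\end{proposition}

\subsection{The Central Model}

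\begin{theorem}\label{thm:cenlow}
In the Gaussian regime, suppose that $d=o(n\eps)$ and $\liminf\log(d^{-1}n\eps)/L\ge\alpha$ for some $\alpha\in[0,1]$.
Then $\Err^\star_{\rm cen}\ge(c(\alpha)-o(1))\un$.
\end{theorem}

Inequality~\eqref{eq:group} is vacuous for groups larger than $L/\eps$, and our proof has to remove many more records than that.
It arranges them in a chain of correlated vectors and removes one link at a time.
Each removal hides one more Gaussian direction from the mechanism.
This lowers the probability of the tracing event by enough to pay for the next removal.
The details are in Appendix~\ref{app:cenlow}.

\section{Tail-Thinned Gaussian Mechanism}

\subsection{Mechanism}
Fix $h\in(0,1]$ and $a\ge b\ge1$, and read $\perp$ as $0$.
For $y\in\R^d$, weights $w\in[0,1]^n$ and a threshold $\tau\ge b$, put
\[
z=y-h\sum_iw_ix_i,\qquad t_i=\ip z{x_i},\qquad \omega=h\sum_i(1-w_i),\qquad \psi(\tau)=\int_b^\tau[a-t]_+\,dt.
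\]
The energy of $y$ is
\begin{equation}\label{eq:energy}
E_X(y):=\min_{w,\tau}\Bigl\{\tfrac12\|z\|^2+b\,\omega+h\sum_i[t_i-\tau]_++\psi(\tau)\Bigr\}.
\end{equation}

\begin{algorithm}[h]
\caption{Tail-Thinned Gaussian Mechanism}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $X\in\mathcal X_\perp^n$
\STATE {\bfseries Parameters:} $h\in(0,1]$ and $a\ge b\ge1$ with $nh\le e^{(b-1)^2/2}$
\STATE Sample $Y\in\R^d$ with density proportional to $e^{-E_X(y)}$
\STATE \textbf{return} $Y/(hn)$
\end{algorithmic}
\end{algorithm}

With all $w_i=1$, the first term of~\eqref{eq:energy} is the energy of the Gaussian mechanism.
The other terms matter when the noise is unusually aligned with, or against, some record.
The weights bound the cost of adding a record.
The penalty $\psi$ makes the density fall at the fastest permitted rate, $a$, in the directions of records.
It costs $(a-b)^2/2$ to raise $\tau$ above $a$, and the privacy loss can be large only after this cost has been paid.

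\subsection{Analysis and Parameter Optimization}

\begin{theorem}\label{thm:mech}
For all $n$ and $d$, Algorithm~\ref{alg} is $(\eps,\delta)$-DP with
\[
\eps=h(a+9),\qquad \delta=\eps\exp\Bigl(-\frac{a^2}{2}-\frac{(a-b)^2}{2}\Bigr),
\]
and its error is at most $(\sqrt d+4)^2/(hn)^2$.
\end{theorem}

The proof is in Appendix~\ref{app:mech}.
The term $(a-b)^2/2$ is the gain over the Gaussian mechanism.
Given a target $(\eps,\delta)$ with $n\eps\ge1$, take
\begin{equation}\label{eq:params}
b=1+\sqrt{2\log(n\eps)},\qquad a=\frac{b+\sqrt{4L-b^2}}2,\qquad h=\frac{\eps}{a+9}.
\end{equation}
These parameters are valid when $b^2\le2L$, and they satisfy $a^2+(a-b)^2=2L$.
If $L\to\infty$ and $\log(n\eps)/L\to\alpha<1$, then $a^2=L+\frac b2\sqrt{4L-b^2}\sim c(\alpha)L$.

\subsection{Replace-one Adjacency}
If neighbors may differ by an arbitrary replacement of one record, the sensitivity doubles and the Gaussian error becomes $(8+o(1))\un$.
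For negligible $\delta$ the minimax error does not change.

\begin{proposition}\label{prop:replace}
In the Gaussian regime with $d=o(n\eps)$ and $\log(n\eps)=o(L)$, the central minimax error under replace-one adjacency is $(1+o(1))\un$.
\end{proposition}

The proof, in Appendix~\ref{app:replace}, uses a variant of Algorithm~\ref{alg} for which we do not claim polynomial running time.

\section{Discussion}

\paragraph{On the size of the gap.}
For fixed $\eps$, $\delta=n^{-t}$ with $t\ge1$, and $\log n\ll d=n^{o(1)}$, the central constant is $1+\sqrt{2t-1}/t$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$\delta$ & $n^{-1}$ & $n^{-2}$ & $n^{-5}$ & $n^{-13}$ & $n^{-\omega(1)}$\\
\midrule
$\lim\Err^\star_{\rm cen}/\un$ & 2 & 1.87 & 1.60 & 1.38 & 1\\
$\lim\Err^\star_{\rm sh}/\Err^\star_{\rm cen}$ & 1 & 1.07 & 1.25 & 1.44 & 2\\
\bottomrule
\end{tabular}
\end{center}
These are limits in the Gaussian regime.
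The additive constants in Theorem~\ref{thm:mech} are not optimized, and we claim no improvement at the values of $\delta$ used in practice.

\paragraph{On robustness and interaction.}
Theorem~\ref{thm:robust} covers nonadaptive repetitions of a protocol, since messages can be labeled by their round.
It does not cover multi-message protocols that lose privacy after a few dropouts.
Nor does it cover adaptive rounds, two of which already allow general secure computation with an honest majority~\cite{bhns}.
Theorem~\ref{thm:cenlow} applies to all of these.

\section{Conclusion}

In high dimension, the Gaussian mechanism is the exact benchmark for robust one-round shuffling, while a curator can halve its error.
Two gaps remain.
When $d=o(n\eps)$ but $\log d$ is comparable to $L$, we only place the central constant between the values of $c$ at $\log(n\eps/d)/L$ and at $\log(n\eps)/L$, both capped at $1$; for $d\gg n\eps$ we have only the upper bound.
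And when a constant fraction $\beta$ of the users may drop out, we only place the shuffle constant between $2$ and $2/(1-\beta)$.

\appendix
\section{Missing Proofs}

Symbols introduced in a subsection are local to it unless stated otherwise.

\subsection{Theorem~\ref{thm:robust}}\label{app:robust}

Given $g\sim\cN_d$, write $\ev(v)=\exp(\ip vg-\frac12\|v\|^2)$.
If $v$ is independent of $g$, then $\E\,\ev(v)=1$.
The following lemma provides the conditional Gaussian tail.

\begin{lemma}\label{lem:tail}
Fix constants $0<\kappa<1<\gamma$ and let $p=(1-1/\gamma)/2$.
Let $g\sim\cN_d$ be independent of a random vector $\xi$ and a $\sigma$-field $\cG$, jointly. Suppose that $L\to\infty$ and
\[
\E\|\xi\|^2\le2\kappa L/\gamma^2,\qquad \E\|\xi\|^2-\mmse(\xi\mid\cG,\xi+g)=o(L).
\]
Put $A=\{\|\xi\|^2\le2\kappa L/\gamma\}$ and $Y=\E[\mathbf 1_A\min\{\ev(\xi),e^{\kappa L}\}\mid\cG,g]$.
Then there is an event $\Omega_0\in\cG$ with $\Pr[\Omega_0]\ge p-o(1)$, on which $\Pr[A\mid\cG]\ge p$, such that
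\[
\Pr[\Omega_0\cap\{Y<e^{-\iota L}\}]\to0\qquad\text{for every constant }\iota>0.
\]
\end{lemma}

\begin{proof}
Markov's inequality gives $\Pr[A]\ge2p$.
Given $\xi$, weighting the law of $g$ by $\ev(\xi)$ makes $\log\ev(\xi)$ Gaussian with mean $\|\xi\|^2/2$ and variance $\|\xi\|^2$.
On $A$, this variable is at most $\kappa L$ with probability $1-o(1)$.
Hence $\E Y\ge2p-o(1)$.
Let $y=\E[Y\mid\cG]$. Then $y\le\Pr[A\mid\cG]\le1$, so $\Pr[y\ge p]\ge p-o(1)$.

Let $\bar Y=\E[\ev(\xi)\mid\cG,g]\ge Y$.
As a function of $g$, this is the density with respect to $\cN_d$ of the conditional law of $\xi+g$ given $\cG$.
So $J=\E[\bar Y\log\bar Y\mid\cG]\ge0$ is the divergence of that law from $\cN_d$.
By the chain rule and (G3),
\[
\E J=\tfrac12\E\|\xi\|^2-I(\xi;\xi+g\mid\cG)\le\tfrac12\bigl(\E\|\xi\|^2-\mmse(\xi\mid\cG,\xi+g)\bigr)=o(L).
\]
Choose a deterministic $J_0=o(L)$ with $\Pr[J>J_0]\to0$, and set $\Omega_0=\{y\ge p,\ J\le J_0\}$.

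Condition on an outcome of $\cG$ in $\Omega_0$, and let $\nu$ have density $Y/y$ with respect to $\cN_d$.
Since $Y\log Y\le\bar Y\log\bar Y+1$,
\[
\KL(\nu\|\cN_d)\le(J_0+1)/p+\log(1/p)=o(L).
\]
Also $\E_\nu\log Y=\KL(\nu\|\cN_d)+\log y\ge\log p$.
The map $g\mapsto\log Y$ is $\sqrt{2L}$-Lipschitz, because $Y$ is a mixture of functions whose logarithms are $\|\xi\|$-Lipschitz with $\|\xi\|^2\le2L$.
By (G1), under $\cN_d$ the variable $\log Y$ has mean at least $-o(L)$ and variance at most $2L$.
Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Suppose that along a subsequence $n^2\Err(\mathcal M)\le M:=c\,dL/\eps^2$ for a constant $c\in(0,2)$.
Fix $\gamma>1$ with $\kappa:=\gamma^4c/2<1$. Then fix $\eta\in(0,1/2)$ with
\[
\kappa+\gamma\eta<1,\qquad \limsup\frac{\log(d/(r\eps))}{L}<1-2\eta.
\]
Let the integer $H$ tend to infinity so slowly that $HL=o(d)$, $H\sqrt{dL}=o(r\eps)$ and $\log H=o(L)$. Put
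\[
k=\Bigl\lfloor\frac{\eta L}\eps\Bigr\rfloor,\qquad K=\Bigl\lfloor\frac r{Hk}\Bigr\rfloor,\qquad\lambda=\frac{\gamma\eps}{\sqrt d}.
\]
Then $k\eps\sim\eta L$, and
\begin{equation}\label{eq:sizes}
\lambda^2M=\frac{2\kappa L}{\gamma^2},\qquad \lambda k\sqrt H=o(\sqrt L),\qquad \frac{\sqrt{dL}}K=o(L),\qquad 1+\frac d{KL}=o\bigl(e^{(1-2\eta)L}\bigr).
\end{equation}

\paragraph{Step 1: The data.}
The first $n-HKk\ge n-r$ users hold $0$. They are followed by $H$ independent clusters.
To form a cluster, draw $g_0,\dots,g_K\sim\cN_d$ independently and set
\[
\tilde g_l=g_l+g_0/\sqrt H,\qquad x_l=\tilde g_l/\|\tilde g_l\|\qquad(1\le l\le K).
\]
The cluster has $K$ groups, and the $k$ users of group $l$ all hold $x_l$.
Let $V_j$ be the state and $S_j$ the sum of the inputs after $j$ clusters.

We add a weak Gaussian side channel, as in the pinning arguments of~\cite{eldan,em}.
With $Z\sim\cN_d$ independent of everything else, let
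\[
U_{j,s}=\sqrt s\,S_j+Z,\qquad m(j,s)=\mmse(S_j\mid V_j,U_{j,s}).
\]
We have $m(j,s)\le M$, because one can continue from $V_j$ with zero inputs and use the output.
Independent Gaussian observations of precisions $s$ and $s'$ are equivalent to one of precision $s+s'$. In particular, $m(j,s)$ is nonincreasing in $s$.

\paragraph{Step 2: A time at which the error is stable.}
The numbers $m(H-i,i\lambda^2)$, $0\le i\le H$, lie in $[0,M]$.
Hence for some $i<H$, with $j=H-i-1$ and $s=i\lambda^2$,
\begin{equation}\label{eq:pigeon}
\bigl(m(j+1,s)-m(j,s)\bigr)+\bigl(m(j,s)-m(j,s+\lambda^2)\bigr)\le M/H.
\end{equation}
From now on, $g_0,\dots,g_K$ and $x_1,\dots,x_K$ refer to cluster $j+1$.
Let $l$ be an independent uniform index in $\{1,\dots,K\}$, and put $g=g_l$. Define
\[
\cG=\sigma(V_j,U_{j,s}),\qquad\cF=\sigma(\cG,g_0,\dots,g_K,l,V_{j+1}).
\]
Because the algorithm is incremental, \emph{$S_j$ has the same conditional law given $\cF$ as given $\cG$}.
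Write $\E[S_{j+1}\mid V_{j+1},U_{j+1,s}]=\phi(V_{j+1},U_{j+1,s})$ for an everywhere defined measurable $\phi$, and set
\[
\xi=\lambda\bigl(\E[S_j\mid\cG]-S_j\bigr),\qquad
\Delta=\lambda\bigl(\phi(V_{j+1},U_{j+1,s})-S_{j+1}\bigr)-\xi.
\]
The difference $S_{j+1}-S_j$ is $\cF$-measurable, and hence so are $U_{j+1,s}$ and $\Delta$.
Since $\E[\xi\mid\cF]=0$, we get $\E\|\Delta\|^2=\lambda^2(m(j+1,s)-m(j,s))$.
Both terms of~\eqref{eq:pigeon} are thus nonnegative, and
\begin{equation}\label{eq:stable}
\E\|\Delta\|^2\le2L/H,\qquad\E\|\xi\|^2-\mmse(\xi\mid\cG,\xi+g)\le2L/H.
\end{equation}
So Lemma~\ref{lem:tail} applies and supplies $p$, $A$, $Y$ and $\Omega_0$.
Let $\Omega\in\cF$ be the part of $\Omega_0$ where $\|\Delta\|^2\le L/\sqrt H$ and the matrix with rows $g_1,\dots,g_K$ obeys the bound in (G4).
Then $\Pr[\Omega]\ge p-o(1)$, and $\Omega$ does not involve $l$.

\paragraph{Step 3: What privacy allows.}
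For a release $(V,U)$, consider the test
\[
T=\min\bigl\{\ev(v),e^L\bigr\},\qquad v=\lambda\bigl(\phi(V,U)-(S_{j+1}-kx_l)\bigr).
\]
Condition on $l$ and on the Gaussian vectors of all clusters.
Let $P$ be the law of $(V_{j+1},U_{j+1,s})$, and let $Q$ be its law when group $l$ holds $\perp$.
The states are compared by~\eqref{eq:group}.
The side channels are independent of the states and differ by a shift of length $\mu=k\sqrt s=o(\sqrt L)$.
Their log-likelihood ratio is at most $\mu^2/2+\mu\sqrt{2L}=o(L)$ except with probability $e^{-L}$. By composition,
\begin{equation}\label{eq:inout}
P(B)\le e^{\eta L+o(L)}\bigl(Q(B)+e^{-L}\bigr)\qquad\text{for all events }B.
\end{equation}
When group $l$ holds $\perp$, the vector $v$ is independent of $g$, so $T$ has mean at most $1$.
Integrating~\eqref{eq:inout} over the level sets of $T\le e^L$ and removing the conditioning, we find that in the original experiment
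\begin{equation}\label{eq:Tup}
\E T\le e^{\eta L+o(L)}.
\end{equation}
In that experiment $v=\xi+\Delta+\lambda kx_l$. Define
\[
D=\frac{\ip{\Delta+\lambda kx_l}{g}}{\gamma k\eps}=\frac{\ip{x_l}{g_l}}{\sqrt d}+\frac{\ip\Delta{g_l}}{\gamma k\eps},
\]
which is $\cF$-measurable.
On $A\cap\Omega$ we have $\|\xi\|\le\sqrt{2L}$ and $\|\Delta+\lambda kx_l\|=o(\sqrt L)$. Therefore
\begin{equation}\label{eq:shift}
\ev(v)\ge\ev(\xi)\,e^{\gamma k\eps D-o(L)}\qquad\text{on }A\cap\Omega.
\end{equation}

\paragraph{Step 4: $D$ averages to one.}
This is a fingerprinting computation.
Let $\bar g$ and $\hat g$ be the averages of $g_1,\dots,g_K$ and of $\tilde g_1,\dots,\tilde g_K$. Gaussian regression gives
\[
\bar g=\frac{\hat g}{1+K/H}+\zeta,
\]
where $\zeta$ is a centered Gaussian vector with covariance at most $I_d/K$, independent of $\tilde g_1,\dots,\tilde g_K$.
The first term has mean squared norm at most $dH/K^2$.
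The vector $\Delta$ depends on $g_0,\dots,g_K$ only through $\tilde g_1,\dots,\tilde g_K$, so it is independent of $\zeta$.
By~\eqref{eq:sizes} and~\eqref{eq:stable},
\[
\E|\ip\Delta{\bar g}|\le\sqrt{2L/H}\,\bigl(\sqrt{dH}/K+1\bigr)=o(L).
\]
Also $|\ip{x_l}{g_l}-\|g_l\||\le2\|g_0\|/\sqrt H$, so $\ip{x_l}{g_l}/\sqrt d\to1$ in mean.
Averaging over $l$, and using the operator norm bound for the second moment, we obtain
\begin{equation}\label{eq:Dmom}
\E[D\mathbf 1_\Omega]=\Pr[\Omega]+o(1),\qquad
\E[D^2\mathbf 1_\Omega]\le2+\frac{10L(K+d)}{K(\gamma k\eps)^2}\le e^{(1-2\eta)L}.
\end{equation}

\paragraph{Step 5: Large values of $D$ contribute little.}
Let $C=5/\eta$ and $\Omega_1=\Omega\cap\{D\ge C\}\in\cF$.
A Gaussian tail bound gives $\Pr[A\cap\{\ev(\xi)<e^{-3L}\}]\le e^{-L}$.
On the rest of $A\cap\Omega_1$, inequality~\eqref{eq:shift} shows that $T=e^L$.
Since $\Pr[A\mid\cF]=\Pr[A\mid\cG]\ge p$ on $\Omega$, inequality~\eqref{eq:Tup} yields
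\[
p\Pr[\Omega_1]\le\Pr[A\cap\Omega_1]\le e^{-L}(1+\E T)\le e^{-(1-\eta)L+o(L)}.
\]
By Cauchy--Schwarz and~\eqref{eq:Dmom}, $\E[D\mathbf 1_{\Omega_1}]\to0$.
Fix $\iota\in(0,1)$ with $\gamma\eta(1-\iota)-\iota>\eta$, and put $\Omega_2=\Omega\cap\{D\ge1-\iota\}\in\cF$. Then
\[
\Pr[\Omega]-o(1)\le\E[D\mathbf 1_{\Omega\setminus\Omega_1}]\le(1-\iota)\Pr[\Omega]+C\Pr[\Omega_2],
\]
so $\Pr[\Omega_2]\ge\iota p/C-o(1)$.

\paragraph{Conclusion.}
As $\kappa+\gamma\eta<1$, inequality~\eqref{eq:shift} gives
\[
T\ge e^{\gamma\eta(1-\iota)L-o(L)}\,\mathbf 1_{\Omega_2}\mathbf 1_A\min\{\ev(\xi),e^{\kappa L}\}.
\]
Condition on $\cF$ and apply Lemma~\ref{lem:tail}:
\[
\E T\ge e^{\gamma\eta(1-\iota)L-o(L)}\,\E[\mathbf 1_{\Omega_2}Y]\ge e^{(\gamma\eta(1-\iota)-\iota)L-o(L)}.
\]
This contradicts~\eqref{eq:Tup}.
\end{proof}

\subsection{Proposition~\ref{prop:single}}\label{app:single}

\begin{proof}
We repeat the preceding proof, in its notation, with Poisson numbers of users.
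Take $r$ so that $r/\min\{n,M\}\to0$ slowly. Then $r$ is admissible and $r=o(M)$.
Let $\beta=(L/n)^{1/4}\to0$.
The number of initial users holding $0$ is now Poisson with mean $n_0=(1-\beta)n-r$, and each group has an independent Poisson size with mean $k$.
Let $V_j$ be the view of the users up to cluster $j$, and keep $S_j$ equal to $k$ times the sum of the group vectors.
The number of these users is Poisson with mean $n_j=n_0+jKk\le(1-\beta)n$.
It exceeds $n$ with probability at most $e^{-\beta^2n/2}\le e^{-L}/n^2$.

The view $V_{j+1}$ is still computed from $V_j$, the new cluster and fresh randomness.
Only the bound on $m(j,s)$ and inequality~\eqref{eq:inout} need new proofs.

For the first, pad the view with zero inputs up to $n$ users and run the analyzer, or output $0$ if there are too many users.
The sum of the realized inputs differs from $S_j$ by at most $r=o(M)$ in mean square.
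So $m(j,s)\le(1+o(1))M$, which is absorbed by increasing $c$ slightly.

For the second, condition on $l$ and on the Gaussian vectors of all clusters.
Assign each of $n$ users independently to a given group with probability $k/n_{j+1}$, and to the input $0$ otherwise.
Run the $n$-user protocol, and keep a uniformly random subset of the messages whose size is Poisson with mean $n_{j+1}$, capped at $n$.
Because each user sends one message, this reproduces $V_{j+1}$ up to total variation distance $e^{-L}$, whether group $l$ holds $x_l$ or $\perp$.
The number of users assigned to group $l$ is binomial with mean $(1+o(1))k$.
As $\eps\to0$, we have $L=o(k)$, so this number is at most $(1+o(1))k$ except with probability $e^{-L}$.
Apply~\eqref{eq:group} conditionally on the assignment, and add the side channel as before. This gives~\eqref{eq:inout}.
\end{proof}

\subsection{Proposition~\ref{prop:binom}}\label{app:binom}

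\begin{proof}
Let $\sigma=(\sqrt{2L}+1)/\eps$, which is at least $1$ for large $L$.
With noise $\cN(0,\sigma^2I_d)$, a shift of length $1$ has privacy loss $\cN(1/(2\sigma^2),1/\sigma^2)$, and shorter shifts are more private.
By~\eqref{eq:hs}, this noise makes the sum $(\eps,\delta/2)$-DP.

For an integer $q$, let $B=\lceil4q^2\sigma^2/(n-r)\rceil$.
A user with input $x$ rounds each coordinate of $qx$ toward zero, obtaining $\bar x$ with $\|\bar x\|\le q$.
For each $j\le d$, the user sends $q+\bar x_j+\operatorname{Bin}(B,1/2)$ copies of the symbol $j$.
The view of $m\ge n-r$ users is the vector of counts.
Adding an independent uniform vector in $[0,1)^d$ to it loses no information.
After centering and division by $q$, it equals $\sum_i\bar x_i/q$ plus data-independent noise.
By the local limit theorem and Scheff\'e's lemma, as $q\to\infty$ this noise converges in total variation to $\cN(0,\frac m{n-r}\sigma^2I_d)$.
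So the protocol is $r$-robustly $(\eps,\delta)$-DP for large $q$.
The centered counts divided by $qn$ estimate the mean, with error tending to $d\sigma^2/(n(n-r))$.
\end{proof}

\subsection{Theorem~\ref{thm:cenlow}}\label{app:cenlow}

\begin{proof}
Suppose that along a subsequence $\Err(\mathcal M)\le c_0\un$, and fix $0<c_0<c_1<c<c(\alpha)$.

\paragraph{Step 1: Constants.}
The number $c(\alpha)$ is the positive solution of $x=\sqrt{2x\alpha}+1-\alpha$, so $c<\sqrt{2c\alpha}+1-\alpha$.
We can therefore choose $\alpha'\in(0,\alpha)$, or $\alpha'=0$ if $\alpha=0$, and $s_1\in(0,1-\alpha')$ such that
\[
R:=\sqrt{2c\alpha'}+s_1>c.
\]
Choose $\rho\in(0,1)$ with $(1+\rho)R>2c$.
Put $s_j=(1-\rho)R$ for $j\ge2$, and $\theta=R\sqrt{(1-\rho^2)/c}$.
Then $\theta^2/2>s_2$, and we fix $m$ with $(m-1)(\theta^2/2-s_2)\ge1$.
For $1\le j\le i\le m$, set
\[
A_{ji}=\sqrt{1-\rho^2}\,\rho^{i-j},\qquad \zeta_i=\sqrt{2\alpha'}A_{1i},\qquad \mu_i=\sum_{j\le i}s_jA_{ji}>0.
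\]
Since $\mu_i=\sqrt{1-\rho^2}\,\bigl(s_1\rho^{i-1}+R(1-\rho^{i-1})\bigr)$, we have
\begin{equation}\label{eq:design}
\zeta_i+\mu_i/\sqrt c=\theta,\qquad\sum_i\zeta_i^2/2\le\alpha'.
\end{equation}
Finally, fix $\eta>0$ with $(\mu_i/\sqrt c+\eta)\sqrt{c_1}<\mu_i$ for all $i$.

\paragraph{Step 2: The data.}
To form a chain, draw $g_1,\dots,g_m\sim\cN_d$ independently and set $v_j=\sum_{i\ge j}A_{ji}g_i/\sqrt d$.
Link $j$ consists of $k_j=\lfloor s_jL/\eps\rfloor$ copies of the projection of $v_j$ onto the unit ball.
The dataset consists of
\[
N=\Bigl\lfloor\min\Bigl\{n\big/\textstyle\sum_jk_j,\ de^L\Bigr\}\Bigr\rfloor
\]
independent chains, padded with zeros.
The hypotheses give $\log N=o(d)$, $d=o(NL)$, and, if $\alpha>0$, $N/d\ge e^{(\alpha-o(1))L}$.
Put $p=\prod_i\Pr[\cN(0,1)\ge\zeta_i\sqrt L]$ if $\alpha'>0$, and $p=1$ otherwise.
Then $p\ge e^{-(\alpha'+o(1))L}$.
We claim that with probability $1-o(1)$ both of the following hold.
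\begin{enumerate}
\item[(i)] In every chain, the sum $\Sigma$ of its records satisfies $\ip\Sigma{g_i}=(\mu_i+o(1))\sqrt d\,L/\eps$ for all $i$.
\item[(ii)] For every unit vector $u$, at least $pN/4$ chains satisfy $\ip u{g_i}\ge(\zeta_i-\eta)\sqrt L$ for all $i$.
\end{enumerate}
By Bernstein's inequality and $\log N=o(d)$, with probability $1-o(1)$ we have $\ip{g_i}{g_{i'}}/d=\mathbf 1\{i=i'\}+o(1)$ uniformly over chains.
Then $\|v_j\|^2\le1-\rho^{2m}+o(1)$, so the projection has no effect, and (i) follows.

For (ii) with $\alpha'>0$, take a $\sqrt p$-net of the sphere of size at most $(3/\sqrt p)^d=e^{O(dL)}$.
For a net point $u'$, at least $pN/2$ chains have $\ip{u'}{g_i}\ge\zeta_i\sqrt L$ for all $i$, except with probability $e^{-pN/8}$.
Since $pN=\omega(dL)$, a union bound covers the net.
If $\alpha'=0$, the single point $u'=0$ serves as the net, and all chains qualify.
Now let $\|u-u'\|^2\le p$.
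By (G4), at most $5p(mN+d)/(\eta^2L)=o(pN)$ chains have $|\ip{u-u'}{g_i}|>\eta\sqrt L$ for some $i$.
This proves (ii).

\paragraph{Step 3: Accuracy.}
Let $z=n\mathcal M(X)-S(X)$.
With probability at least $1-c_0/c_1-o(1)$, both (i) and (ii) hold and $\|z\|\le\sqrt{c_1dL}/\eps$.
For a given chain, let $W=z+\Sigma$. This is $n$ times the output minus the sum of all \emph{other} chains.
Apply (ii) to a unit vector $u$ with $z=\|z\|u$.
For each chain that it provides,~\eqref{eq:design} and $\|\Sigma\|=O(L/\eps)=o(\sqrt{dL}/\eps)$ give
\[
\ip W{g_i}-\theta\sqrt L\,\|W\|\ge(\mu_i-o(1))\frac{\sqrt d\,L}\eps-\Bigl(\frac{\mu_i}{\sqrt c}+\eta\Bigr)\sqrt L\,\|z\|>0\qquad\text{for all }i.
\]
Let $B_j$ be the event that $\ip W{g_i}>\theta\sqrt L\|W\|$ for all $i\ge j$.
Averaging over the chains, we can fix one for which
\begin{equation}\label{eq:p1}
\Pr[B_1]\ge e^{-(\alpha'+o(1))L}.
\end{equation}

\paragraph{Step 4: Privacy.}
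Let $P_j$ be the experiment in which links $1,\dots,j-1$ of this chain are changed to $\perp$, with $W$ still equal to $n$ times the output minus the sum of the other chains.
Put $p_j=P_j(B_j)$, so that $p_{m+1}=1$.
Under $P_{j+1}$, the vector $g_j$ is independent of $(W,g_{j+1},\dots,g_m)$.
Hence $P_{j+1}(B_j)\le\pi_{j+1}$, where $\pi_j:=e^{-\theta^2L/2}p_j$.
Applying~\eqref{eq:group} conditionally on all Gaussian vectors gives
\[
p_j\le e^{s_jL}(\pi_{j+1}+e^{-L}).
\]
For $j\ge2$ this reads $\pi_j\le q(\pi_{j+1}+e^{-L})$, where $q=e^{-(\theta^2/2-s_2)L}\le1$ and $q^{m-1}\le e^{-L}$.
Thus $\pi_2\le me^{-L}$ and $p_1\le(m+1)e^{-(1-s_1)L}$.
Since $1-s_1>\alpha'$, this contradicts~\eqref{eq:p1}.
\end{proof}

\subsection{Theorem~\ref{thm:mech}}\label{app:mech}

The objective in~\eqref{eq:energy} is continuous, and it is constant in $\tau$ for $\tau\ge\max\{a,\|y\|+hn\}$.
So a minimizer exists and can be chosen measurably in $y$.
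Below, $w,\tau,z,t_i,\omega$ refer to the minimizer at the random point $Y$.
Let $Z_X=(2\pi)^{-d/2}\int e^{-E_X}$, and let $p_X$ be the density of $Y$.
The next lemma is a relative of Vitale's bound on the Wills functional~\cite{vit}.

\begin{lemma}\label{lem:mgf}
For every $X$ and every $\lambda\in\R^d$, $\ \E\exp\bigl(\ip\lambda z+\psi(\tau)+\omega\bigr)\le3e^{\|\lambda\|^2/2}$.
\end{lemma}

\begin{proof}
Let $G\sim\cN_d$.
Taking all $w_i=1$ and $\tau=b$ in~\eqref{eq:energy}, and using Jensen's inequality and $nh\le e^{(b-1)^2/2}$,
\[
Z_X\ge\E\exp\Bigl(-h\sum_i[\ip G{x_i}-b]_+\Bigr)\ge e^{-0.4}.
\]
For a point $y$, put $v=y-hS(X)-\lambda$ and $q=h\sum_i(1-w_i)x_i$, so that $z-\lambda=v+q$.
Dropping the hinge terms $h[t_i-\tau]_+$ gives
\[
-E_X(y)+\ip\lambda z+\psi(\tau)+\omega\le\tfrac12\|\lambda\|^2-\tfrac12\|v\|^2+\Bigl(-\ip vq-\tfrac12\|q\|^2-(b-1)\omega\Bigr).
\]
Let $F(u)=h\sum_i[-\ip u{x_i}-(b-1)]_+$. For every $u$,
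\[
-\ip uq-(b-1)\omega\le F(u),\qquad\ip{u-v}q-\tfrac12\|q\|^2\le\tfrac12\|u-v\|^2.
\]
Adding these shows that the term in parentheses is at most $QF(v)$.
Integrate over $y$ and use (G2) with $\E F(G)\le0.4$.
The expectation in the lemma is at most $e^{0.8}e^{\|\lambda\|^2/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mech}]
Both $\psi(\tau)$ and $\omega$ are nonnegative, so either may be dropped from Lemma~\ref{lem:mgf}.

\paragraph{Step 1: Error.}
Averaging the lemma over $\lambda\sim\cN(0,sI_d)$, for $s\in(0,1)$, gives $\E e^{s\|z\|^2/2}\le3(1-s)^{-d/2}$.
By Jensen's inequality,
\[
\E\|z\|^2\le\min_s\Bigl\{\frac{2\log3}s+\frac d{1-s}\Bigr\}=\bigl(\sqrt d+\sqrt{2\log3}\bigr)^2.
\]
Also $\E\omega^2\le2(\E e^\omega-1)\le4$.
Since $\|Y-hS(X)\|\le\|z\|+\omega$, the error bound follows.

\paragraph{Step 2: Removing a record.}
Let $X'$ be $X$ with $x_i$ replaced by $0$.
Take a minimizer for $X$ at $y$. For $X'$, keep the other weights, use weight $1$ at $i$, and raise the threshold to $\tau+hw_i$.
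The residual becomes $z+hw_ix_i$, so the quadratic term grows by at most $hw_it_i+h^2/2$.
Hinge $i$ disappears, no other hinge grows, and $\psi$ grows by at most $hw_i[a-\tau]_+$.
Using $[t_i-\tau]_+\ge w_i[t_i-\tau]_+$, we get
\begin{align}
E_{X'}(y)-E_X(y)&\le hw_i\bigl(\min\{t_i,\tau\}+[a-\tau]_+\bigr)+h^2/2\notag\\
&\le ha+h^2/2+h[t_i-a]_+\mathbf 1\{\tau>a\}.\label{eq:remove}
\end{align}

\paragraph{Step 3: Adding a record.}
Take a minimizer for $X'$, and let $t=\ip z{x_i}$.
If $t\le\tau$, give $x_i$ weight $0$, which costs at most $hb\le ha$.
If $t>\tau$, give it weight $1$ and raise the threshold by $h$.
The quadratic term then grows by at most $-ht+h^2/2$, the new hinge is at most $ht$, no other hinge grows, and $\psi$ grows by at most $ha$.
In both cases,
\begin{equation}\label{eq:add}
E_X(y)-E_{X'}(y)\le ha+h^2/2.
\end{equation}

\paragraph{Step 4: Normalizing constants.}
Let $(X_1,X_2)$ be $X$ and $X'$ in either order, with $x$ the record in which they differ.
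Take a minimizer for $X_1$. For $X_2$, keep $\tau$ and the other weights, and use weight $1$ at $i$.
The residual moves by a multiple of $x$ with coefficient at most $h\le1$ in absolute value. Hence
\[
E_{X_2}(y)-E_{X_1}(y)\le2h|\ip zx|+h^2/2+h^2\,\#\{j:t_j>b-1\}.
\]
Under $p_{X_1}$, Lemma~\ref{lem:mgf} gives $\E|\ip zx|\le\log(6e^{1/2})\le2.3$ and $\Pr[t_j>b-1]\le3e^{-(b-1)^2/2}\le3/(nh)$.
So the right side has mean at most $8.1h$.
By Jensen's inequality, $Z_{X_2}/Z_{X_1}\ge e^{-8.1h}$.
Therefore $|\log(Z_X/Z_{X'})|\le8.1h$.

\paragraph{Conclusion.}
Let $\eps=h(a+9)$. By Steps 2--4,
\[
\log\frac{p_{X'}}{p_X}\le\eps,\qquad\log\frac{p_X}{p_{X'}}\le\eps+h[t_i-a]_+\mathbf 1\{\tau>a\}.
\]
We have $[t-a]_+\le e^{a(t-a)}/a$, and $\psi(\tau)=(a-b)^2/2$ when $\tau>a$.
Lemma~\ref{lem:mgf} with $\lambda=ax_i$ now gives
\begin{equation}\label{eq:bad}
h\,\E_{p_X}\bigl[[t_i-a]_+\mathbf 1\{\tau>a\}\bigr]\le\frac{3h}a\,e^{-a^2/2-(a-b)^2/2}\le\delta.
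\end{equation}
Inequality~\eqref{eq:hs} completes the proof.
\end{proof}

\subsection{Proposition~\ref{prop:replace}}\label{app:replace}

\begin{proof}
A mechanism that is DP under replacement is DP under zero-out adjacency when $\perp$ is read as $0$.
So the lower bound is Theorem~\ref{thm:cenlow} with $\alpha=0$.

For the upper bound, replace each hinge $h[t_i-\tau]_+$ in~\eqref{eq:energy} by $hw_i[t_i-\tau]_+$.
Lemma~\ref{lem:mgf} and Steps 1, 2 and 4 of Appendix~\ref{app:mech} hold with the same proofs.
A new record can now always be given weight $0$, so the right side of~\eqref{eq:add} improves to $hb$.
A replacement is a removal followed by an addition. Its privacy loss is therefore at most
\[
h(a+b+17)+h[t_i-a]_+\mathbf 1\{\tau>a\},
\]
where $t_i$ and $\tau$ belong to the first dataset.
Take $a,b$ as in~\eqref{eq:params} and $h=\eps/(a+b+17)$.
By~\eqref{eq:hs} and~\eqref{eq:bad}, the mechanism is $(\eps,\delta)$-DP.
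Since $a\sim\sqrt L$ and $b=o(\sqrt L)$, its error is $(1+o(1))\un$.
\end{proof}

\subsection{Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Part (a) combines Theorem~\ref{thm:robust} with Proposition~\ref{prop:binom}.
For the upper bound in (b), use the Gaussian mechanism if $\alpha=1$.
If $\alpha<1$, Theorem~\ref{thm:mech} with~\eqref{eq:params} gives error at most $(a+9)^2(\sqrt d+4)^2/(n\eps)^2\sim c(\alpha)\un$, and Appendix~\ref{app:sample} gives the implementation.
For the lower bound, $\log d=o(L)$ implies $\liminf\log(n\eps/d)/L\ge\alpha$, so Theorem~\ref{thm:cenlow} applies.
\end{proof}

\section{Sampling in polynomial time}\label{app:sample}

We work with real arithmetic and count solving a convex quadratic program as a polynomial-time step.
We use the following result of Lov\'asz and Vempala~\cite{lv}.
Suppose that a log-concave density on $\R^d$ has variance (trace of the covariance) at most $R^2$, and that its level set of probability $1/8$ contains a ball of radius $\rho$.
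From a starting law whose density ratio to it is bounded by a constant, hit-and-run samples it to total variation error $\zeta$ with $\operatorname{poly}(d,R/\rho,\log(1/\zeta))$ evaluations.

Let $F(y)=\min_w\{\frac12\|z\|^2+b\omega\}$ and $y_0=hS(X)$.
The function $F$ is convex, is evaluated by a quadratic program, and satisfies $0\le F(y)\le\min\{E_X(y),\frac12\|y-y_0\|^2\}$.
The proof of Lemma~\ref{lem:mgf} applies to $F$ and shows that $1\le(2\pi)^{-d/2}\int e^{-F}\le e^{0.4}$.
Hence $\cN(y_0,I_d)$ is a valid start for the density proportional to $e^{-F}$, and $R=\sqrt d+4$ works as in Step 1 of Appendix~\ref{app:mech}.
The set $\{F\le1/200\}$ lies between the balls of radii $0.1$ and $0.105$ about $y_0$.
Its probability is at most $(0.21/\sqrt{2\pi})^d<1/8$, so $\rho=0.1$ works.

Draw $y$ from this density and accept it with probability $e^{F(y)-E_X(y)}$.
Since $Z_X\ge e^{-0.4}$, a trial succeeds with probability at least $e^{-0.8}$.
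To evaluate $E_X(y)$, it suffices to consider $\tau\in[b,a]$ and $\tau=\infty$.
For each $\tau$ the minimization is a convex quadratic program, and its value is $(nh+a)$-Lipschitz in $\tau$.
A grid of polynomial size thus gives a value in $[E_X(y),E_X(y)+h]$.
Using that value changes the output density by a factor within $e^{\pm h}$.

Stop after $O(\log(1/\zeta))$ trials, and project the output onto the unit ball.
With the sampler run accurately enough for an overall total variation error $\zeta$, the result is $(\eps+2h,\ e^h\delta+O(\zeta))$-DP.
Its error is at most $e^h$ times the bound of Theorem~\ref{thm:mech}, plus $4\zeta$.
Take $\zeta=\delta/n^3$, and note that $h=o(\eps)$.
Starting from $(1-o(1))\eps$ and $\delta/3$ then meets the target privacy, with the same leading constant and running time polynomial in $n$ and $d$.

\end{document}
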